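# The limited memory BFGS method without line search: the exponent of the admissible step size is logarithmic in the memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems without line search, such as those of Sun and Zhang (2001) and Narushima (2006), require a step size below a threshold determined by the spectrum of a Hessian approximation. For the limited memory BFGS method with memory $m$ and condition number $\kappa$, the known spectral bounds give a threshold $\kappa^{-\Theta(m)}$. We show that the true exponent is of order $\log m$. On smooth strongly convex functions, the method converges linearly for every constant step size below $(25m^2\kappa)^{-20\log_2 2m}$. A bound of the same type gives convergence of the gradients to zero on smooth nonconvex functions that are bounded below, if the secant pairs satisfy uniform curvature conditions. Conversely, for $m\ge2$ and $\kappa$ sufficiently large in terms of $m$, every constant step size in $[\kappa^{-\frac14\log_2 m},1]$ makes the method with the standard scaling fail on some smooth strongly convex function. Hence no step size that is inverse polynomial in $m$ and $\kappa$ is always safe.

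*AMS 2020 Mathematics Subject Classification.* 90C53, 90C06, 90C30, 65K05.

*Key words and phrases.* Unconstrained optimization, limited memory BFGS method, constant step size, global convergence, large scale problems.

## §1. Introduction

This paper concerns the unconstrained problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

where the gradient $g=\nabla f$ is Lipschitz continuous with constant $L$. We write $g_k=g(x_k)$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The class of $\mu$-strongly convex functions with $L$-Lipschitz gradient is denoted by $\mathcal F_{\mu,L}$, and $\kappa=L/\mu$. The methods under study have the form

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

A line search for $\alpha_k$ may take several evaluations per iteration. To avoid it, Sun and Zhang [14] introduced the formula

$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k},\qquad \nu_{\min}I\preceq Q_k\preceq\nu_{\max}I, \tag{1.3}$$

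and analyzed it for $0<\delta<\nu_{\min}/L$. Narushima [11] applied (1.3) to the memory gradient method of Narushima and Yabe [12]. He suggested taking for $Q_k$ the modified BFGS matrix of Li and Fukushima [8], built from one secant pair, and he also tested the matrix built from all pairs. The spectral bounds in (1.3) are a hypothesis of his theorem. He observed that $\nu_{\min}/L$ is hard to estimate, and left the choice of $\delta$ for further study.

Between one pair and all pairs lies the limited memory BFGS (L-BFGS) matrix $H_k^{-1}$ of Nocedal [13] and Liu and Nocedal [9], which uses the last $m$ pairs. If $Q_k=H_k^{-1}$ and the direction is $d_k=-H_kg_k$, then (1.3) reduces to $\alpha_k=\delta$. This is the L-BFGS method with a constant step size. We ask how $\nu_{\min}$ and the admissible $\delta$ depend on $m$.

Liu and Nocedal [9] proved that $\{H_k\}$ is bounded. Explicit bounds were given by Moritz, Nishihara and Jordan [10], by Gower, Goldfarb and Richtárik [6], and by Zhao, Haskell and Tan [17]. They grow exponentially with $m$, and the best of them has the order

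$$L\|H_k\|\lesssim\kappa^{m+1}. \tag{1.4}$$

Constant step analyses such as [1] rest on bounds of this kind, so they require an exponentially small step. Other work avoids the line search by adaptive step formulas [5, 16], or controls the matrices by safeguards [7]. To our knowledge, neither a subexponential bound for the unmodified L-BFGS matrices nor a superpolynomial lower bound for $1/\delta$ was known.

The estimate (1.4) is essentially sharp for arbitrary secant pairs. In the actual method, however, each step is produced by the matrix that it then updates. We show that this feedback replaces the exponent $m$ by $O(\log m)$. Put

$$\Gamma=(25m^2\kappa)^{20\log_2 2m}. \tag{1.5}$$

For $f\in\mathcal F_{\mu,L}$ and scaling parameters in $[1/L,1/\mu]$, we prove that $L\|H_k\|\le\Gamma$ along every run on which $f$ does not increase. It follows that every $\delta\le1/\Gamma$ gives linear convergence. For nonconvex $f$ and modified pairs satisfying uniform curvature conditions, $\delta\le1/\Gamma^2$ gives $g_k\to0$.

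We also prove that the logarithm cannot be removed. For $m\ge2$ and $\kappa\ge\kappa_0(m)$, the standard method can fail for each $\delta\in[\kappa^{-\frac14\log_2m},1]$. Thus, as $\kappa\to\infty$, the critical step size is $\kappa^{-\Theta(\log m)}$.

These results determine the order of the exponent. The constants are not optimized, and (1.4) remains the smaller bound for moderate $m$. The results concern exact gradients and the direction $-H_kg_k$, rather than the direction of [12].

Section 2 describes the method. Section 3 bounds the matrices, and Section 4 deduces global convergence. Section 5 constructs the counterexamples, and Section 6 concludes the paper.

## §2. The limited memory method without line search

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. As in [8, 11], we allow the update to use a vector $z_k$ in place of $y_k$, where $s_k^Tz_k>0$. Set

$$\bar s_k=\frac{s_k}{\sqrt{s_k^Tz_k}},\qquad \bar z_k=\frac{z_k}{\sqrt{s_k^Tz_k}},\qquad P_k=I-\bar s_k\bar z_k^T.$$

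The matrix $H_k$ is obtained from $\gamma_kI$ by applying the updates

$$H\mapsto P_jHP_j^T+\bar s_j\bar s_j^T,\qquad j=(k-m)_+,\dots,k-1, \tag{2.1}$$

where $t_+=\max\{t,0\}$. In particular, $H_0=\gamma_0I$.

**Algorithm 2.1.** (**L-BFGS method without line search**)

*Step 0.* Choose $x_0$, $m\ge1$, $\gamma_0>0$ and $\delta>0$. Set $k:=0$.

*Step 1.* Stop if $g_k=0$. Otherwise set $d_k=-H_kg_k$.

*Step 2.* Set $\alpha_k=\delta$ and $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Choose $z_k$ and $\gamma_{k+1}$, increase $k$ by one, and return to Step 1.

We call the method *standard* if $z_k=y_k$ and $\gamma_{k+1}=s_k^Ty_k/y_k^Ty_k$.

**Assumption 2.2.**

(A1) *The function $f$ is bounded below, and $g$ is $L$-Lipschitz on $\mathbf R^n$.*

(A2) *For some $\mu\in(0,L]$ and all $k$,*

$$s_k^Tz_k\ge\mu\|s_k\|^2,\qquad \|z_k\|^2\le L\,s_k^Tz_k,\qquad 1/L\le\gamma_k\le1/\mu.$$

The standard method satisfies this assumption when $f\in\mathcal F_{\mu,L}$ and $\gamma_0\in[1/L,1/\mu]$. If $f$ is nonconvex and its gradient is $L_f$-Lipschitz, the modified vector $z_k=y_k+2L_fs_k$ satisfies the first two inequalities with $\mu=L_f$ and $L=9L_f$.

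Condition (A2) alone does not give a subexponential bound. Take orthonormal vectors $e_0,\dots,e_m$, and let $\mu=1$, $L=\kappa$, $s_j=e_{j+1}$ and $z_j=e_{j+1}+\sqrt{\kappa-1}\,e_j$. The last component of $P_{m-1}\cdots P_0e_0$ has modulus $(\kappa-1)^{m/2}$. Therefore $L\|H_m\|\ge(\kappa-1)^m$.

In the proofs of Sections 2–4 we normalize $L=1$, by dividing $f,g_k,z_k$ by $L$ and multiplying $\gamma_k,H_k$ by $L$. Then

$$\|\bar s_k\|^2\le\kappa,\qquad\|\bar z_k\|\le1,\qquad\bar s_k^T\bar z_k=1,\qquad\|P_k\|\le\sqrt\kappa,\qquad1\le\gamma_k\le\kappa. \tag{2.2}$$

We use a variant of the compact representation of Byrd, Nocedal and Schnabel [4]. For $i\le k$, let $\Pi_{i,k}=P_{k-1}\cdots P_i$, with $\Pi_{i,i}=I$. Let $U_{i,i}$ have no columns, and define

$$U_{i,k+1}=[\,P_kU_{i,k},\ \bar s_k\,].$$

Write $(\Pi_k,U_k)$ for the choice $i=(k-m)_+$, and $(\Pi_k',U_k')$ for $i=(k+1-m)_+$. The columns of $U_k'$ are among those of $U_k$. By (2.1),

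$$H_k=\gamma_k\Pi_k\Pi_k^T+U_kU_k^T,\qquad H_{k+1}=P_kH_k'P_k^T+\bar s_k\bar s_k^T, \tag{2.3}$$

where $H_k'=\gamma_{k+1}\Pi_k'\Pi_k'^T+U_k'U_k'^T$.

**Lemma 2.3.** *Suppose that* (A2) *holds with $L=1$. Both $H=H_k$ and $H=H_k'$ satisfy*

$$\frac1{2m}I\preceq H\preceq3m\kappa\,(I+U_kU_k^T).$$

*Moreover, $H_k'\preceq9m^2\kappa H_k$.*

*Proof.* Induction on $k$ gives $\Pi_{i,k}=I-U_{i,k}Z^T$, where $Z=[\bar z_i,\dots,\bar z_{k-1}]$. If $k-i\le m$, then $\|Z\|\le\sqrt m$. Omitting the indices, we obtain

$$\Pi\Pi^T\preceq2I+2mUU^T,\qquad I\preceq2\Pi\Pi^T+2mUU^T.$$

Together with (2.2) and (2.3), these give the first assertion. The second follows from $I+U_kU_k^T\preceq(2m+1)H_k$. □

## §3. A bound on the limited memory matrices

In this section the $g_k$ are arbitrary nonzero vectors, $y_k=g_{k+1}-g_k$, and $s_k=-\alpha_kH_kg_k$ with $\alpha_k>0$. We write $\|v\|_M=(v^TMv)^{1/2}$. Besides (A2), we impose

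$$|g_{k+1}^Ts_k|\le2\kappa\,|g_k^Ts_k|,\qquad \|P_k^Ty_k\|_{H_k}\le|\bar s_k^Tg_k|. \tag{3.1}$$

The first condition limits overshooting. The second is automatic if $z_k=y_k$, because $P_k^Tz_k=0$. Both are invariant under the normalization $L=1$.

The growth of $U_k$ is governed by

$$\omega_k=\|U_k'^T\bar z_k\|.$$

We will see that a large $\omega_k$ forces $s_k$ or $s_{k+1}$ to lie close to the dominant subspace of the matrix. The update then removes a large singular value. Since no column is kept for more than $m$ iterations, the supply of large singular values is limited.

Determinant potentials are classical in this subject [3]. Ours has a threshold $T\ge1$, which will be varied:

$$\Phi(U)=\ln\det(I+T^{-2}UU^T).$$

It is nonnegative, and it does not increase when a column is deleted. We also set

$$N_k=I+T^{-2}U_kU_k^T,\qquad S_k=\bar s_k^TN_k^{-1}\bar s_k,\qquad\sigma_k=\min\{1,S_k\},\qquad K=25m^2\kappa.$$

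**Lemma 3.1.** *Suppose that* (2.2) *holds. Let $U$ be any matrix with $n$ rows, and put $U_+=[P_kU,\bar s_k]$ and $N=I+T^{-2}UU^T$. Then*

$$\Phi(U_+)-\Phi(U)\le\ln(2\bar s_k^TN^{-1}\bar s_k)\le\ln2\kappa, \tag{3.2}$$

$$\Phi(U_+)-\Phi(U)\le T^{-1}\sqrt{\kappa(1+\|U^T\bar z_k\|^2)}. \tag{3.3}$$

*Proof.* Let $N_+=I+T^{-2}U_+U_+^T$. Since $P_k^Tv=v$ for $v\perp\bar s_k$, the quadratic forms of $N$ and $N_+$ agree on $\bar s_k^\perp$. Cramer's rule, in an orthonormal basis containing $\bar s_k/\|\bar s_k\|$, gives

$$(\bar s_k^TN_+^{-1}\bar s_k)\det N_+=(\bar s_k^TN^{-1}\bar s_k)\det N.$$

Also, $P_k^T\bar z_k=0$ implies $\bar z_k^TN_+\bar z_k=\|\bar z_k\|^2+T^{-2}\le2$. From $\bar s_k^T\bar z_k=1$ and the Cauchy–Schwarz inequality, $\bar s_k^TN_+^{-1}\bar s_k\ge1/2$. This proves (3.2).

The gradient of $\Phi$ is $2(T^2I+UU^T)^{-1}U$, whose spectral norm is at most $1/T$ for every $U$. The difference

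$$U_+-[U,0]=\bar s_k\,[-\bar z_k^TU,\ 1] \tag{3.4}$$

has rank one, so (3.3) follows by integration along the segment. □

The next lemma is where the choice $d_k=-H_kg_k$ is used.

**Lemma 3.2.** *Suppose that* (A2) *with $L=1$ and* (3.1) *hold for all $k$. Then, for every $T\ge1$,*

$$\omega_k\le\frac{KT}{\sqrt{\sigma_k\sigma_{k+1}}}.$$

*Proof.* Put $X=T(\sigma_k\sigma_{k+1})^{-1/2}\ge1$, $c=-\bar s_k^Tg_k>0$, $H'=H_k'$ and $q_j=\bar s_j^TH_j^{-1}\bar s_j$. Since $s_j$ is parallel to $H_jg_j$,

$$\|g_k\|_{H_k}=c\,q_k^{-1/2},\qquad\|H_jg_j\|^2\le\frac\kappa{q_j}\,g_j^TH_jg_j. \tag{3.5}$$

By Lemma 2.3, both $H_j$ and $H_j'$ are bounded above by $3m\kappa T^2N_j$. In particular,

$$q_j^{-1/2}\le\sqrt{3m\kappa}\;T\sigma_j^{-1/2}. \tag{3.6}$$

Define $v=P_k^Tg_{k+1}/c$. Then $v=\bar z_k+r$ with $r=(g_k+P_k^Ty_k)/c$. Lemma 2.3, (3.1), (3.5) and (3.6) give

$$\|r\|_{H'}\le3m\sqrt\kappa\,(q_k^{-1/2}+1)\le9m^2\kappa X. \tag{3.7}$$

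Let $\xi=\|v\|_{H'}$. As $H'\succeq U_k'U_k'^T$, we have $\omega_k\le\|\bar z_k\|_{H'}\le\xi+9m^2\kappa X$. It therefore suffices to prove $\xi\le16m^2\kappa X$, and we may assume $\xi>2\kappa$.

Set $\beta=\bar s_k^Tg_{k+1}/c$. By (3.1), $|\beta|\le2\kappa<\xi$. From (2.3),

$$H_{k+1}g_{k+1}=c\,(P_kH'v+\beta\bar s_k),\qquad g_{k+1}^TH_{k+1}g_{k+1}=c^2(\xi^2+\beta^2)\le2c^2\xi^2.$$

Introduce $p=H'v/\xi$ and $h=H_{k+1}g_{k+1}/(c\xi)$. Then $\|p\|_{H'^{-1}}=1$, and

$$p-h=\zeta\bar s_k,\qquad\zeta=\bar z_k^Tp-\beta/\xi.$$

We estimate both sides in the norm of $N_k^{-1}$, which is at most the Euclidean norm. The bound $H'\preceq3m\kappa T^2N_k$, together with (3.5) and (3.6), yields

$$\|p\|_{N_k^{-1}}\le\sqrt{3m\kappa}\;T,\qquad\|h\|\le\sqrt{2\kappa/q_{k+1}}\le\sqrt{6m}\;\kappa T\sigma_{k+1}^{-1/2}.$$

Since $\|\bar s_k\|_{N_k^{-1}}\ge\sigma_k^{1/2}$, it follows that $|\zeta|\le5m^2\kappa X$. Finally,

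$$\xi=v^Tp=\bar z_k^Tp+r^Tp\le|\zeta|+1+\|r\|_{H'}\le15m^2\kappa X.$$

This proves the lemma. □

**Theorem 3.3.** *Let $g_0,\dots,g_M$ be nonzero, and let $s_k=-\alpha_kH_kg_k$ with $\alpha_k>0$ for $k<M$. Suppose that these pairs and $\gamma_0,\dots,\gamma_M$ satisfy* (A2), *and that* (3.1) *holds for $k<M$. Then*

$$\frac1{2mL}I\preceq H_k\preceq\frac\Gamma LI\qquad(0\le k\le M).$$

*Proof.* Let $L=1$. The lower bound is contained in Lemma 2.3. For $k\ge M$, extend the sequences by $\alpha_k=1$, $z_k=s_k$, $g_{k+1}=g_k$ and $\gamma_{k+1}=1$. Then (A2) and (3.1) hold for all $k$.

For $t\ge1$, let $A(t)$ be the largest number of indices with $\omega_k>t$ among any $m$ consecutive indices. We claim that

$$A(K^9t)\le A(t)/2. \tag{3.8}$$

Write $a=A(t)$. The case $a=0$ is trivial, so let $a\ge1$. Choose $T=K^{1/2}t$, and call $k$ *active* if $\omega_k>t$.

Apply Lemma 3.1 to a matrix consisting of columns of $U_k'$. The increase in $\Phi$ is at most $\ln K$ if $k$ is active. If $k$ is inactive, it is at most $\sqrt{2\kappa}\,t/T\le1/(3m)$. The matrix $U_k$ is built from the empty matrix by at most $m$ consecutive operations of this kind. Hence

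$$\Phi(U_k)\le a\ln K+\tfrac13\qquad\text{for all }k. \tag{3.9}$$

Since $\Phi(U_k')\le\Phi(U_k)$, the same two bounds apply to $\Phi(U_{k+1})-\Phi(U_k)$. Moreover, $U_{k+1}$ consists of columns of $[P_kU_k,\bar s_k]$, so (3.2) gives

$$\Phi(U_{k+1})-\Phi(U_k)\le\ln2S_k. \tag{3.10}$$

Suppose that $a'$ of the indices $k_0,\dots,k_0+m-1$ satisfy $\omega_k>K^9t$. For each of them, Lemma 3.2 gives $\sigma_k\sigma_{k+1}<K^{-15}$. Let $\mathcal C$ be the set of indices $j$ that belong to one of these pairs $\{k,k+1\}$ and satisfy $S_j<1$. Then $|\mathcal C|\le2a'$, and each index belongs to at most two pairs. Consequently

$$\sum_{j\in\mathcal C}\ln2S_j\le2a'\ln2-\tfrac{15}2a'\ln K\le-7a'\ln K.$$

Among the remaining indices in $k_0,\dots,k_0+m$, at most $a+1$ are active. The inactive ones contribute at most $(m+1)/(3m)\le2/3$. By (3.9) and (3.10),

$$0\le\Phi(U_{k_0+m+1})\le(2a+1)\ln K+1-7a'\ln K.$$

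As $\ln K>3$, we obtain $7a'\le2a+4/3\le7a/2$. This proves (3.8).

Let $\ell=\lfloor\log_22m\rfloor$. From $A(1)\le m<2^\ell$ and (3.8), we get $A(K^{9\ell})=0$. Thus $\omega_k\le K^{9\ell}$ for all $k$. By (3.4), each of the operations that build $U_k$ raises its norm by at most $\sqrt{2\kappa}\,K^{9\ell}$. Lemma 2.3 now gives

$$\|H_k\|\le3m\kappa\,(1+2m^2\kappa K^{18\ell})\le K^{18\ell+2}\le\Gamma.$$

This completes the proof. □

## §4. Global convergence

We first consider unmodified pairs. The following result applies to every monotone line search as well as to constant steps.

**Theorem 4.1.** *Let $f\in\mathcal F_{\mu,L}$, $z_k=y_k$ and $\gamma_k\in[1/L,1/\mu]$.*

(i) *Let the $\alpha_j>0$ be arbitrary, subject to $f(x_{j+1})\le f(x_j)$ for $j<k$. If $g_k\ne0$, then $L\|H_k\|\le\Gamma$.*

(ii) *If $0<\delta\le1/\Gamma$, then Algorithm 2.1 satisfies*

$$f(x_k)-\min f\le\Big(1-\frac\delta{2m\kappa}\Big)^k\,(f(x_0)-\min f).$$

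*Proof.* Let $L=1$. Strong convexity and $f(x_{j+1})\le f(x_j)$ imply

$$|g_j^Ts_j|\ge\frac\mu2\|s_j\|^2\ge\frac{s_j^Ty_j}{2\kappa}.$$

Thus $g_{j+1}^Ts_j=s_j^Ty_j-|g_j^Ts_j|$ satisfies the first condition in (3.1). The second is automatic, and Theorem 3.3 proves (i).

For (ii), suppose that the first $k$ steps have not increased $f$. By (i), $\delta\|H_k\|\le1$. Lipschitz continuity of $g$ and Lemma 2.3 then give

$$f(x_{k+1})\le f(x_k)-\frac\delta2\,g_k^TH_kg_k\le f(x_k)-\frac\delta{4m}\|g_k\|^2. \tag{4.1}$$

By induction, (4.1) holds at every step. The inequality $\|g_k\|^2\ge2\mu(f(x_k)-\min f)$ completes the proof. □

In particular, the spectral hypothesis in (1.3) holds for $Q_k=H_k^{-1}$, with $\nu_{\min}=L/\Gamma$ and $\nu_{\max}=2mL$.

For modified pairs, the second condition in (3.1) is no longer automatic. A smaller step size enforces it, and convexity is not needed.

**Theorem 4.2.** *Suppose that Assumption 2.2 holds and $0<\delta\le1/\Gamma^2$. Then Algorithm 2.1 satisfies $L\|H_k\|\le\Gamma$ whenever $g_k\ne0$, and*

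$$\sum_k\|g_k\|^2\le\frac{4mL}\delta\,(f(x_0)-\inf f).$$

*In particular, it either stops at a stationary point or generates $g_k\to0$.*

*Proof.* Let $L=1$, and suppose that (3.1) holds for all indices below $k$. Theorem 3.3 gives $\|H_k\|\le\Gamma$. Hence (4.1) holds, and

$$\|s_k\|^2\le\delta\Gamma\,|g_k^Ts_k|.$$

Since $\|y_k\|\le\|s_k\|$, it follows that $|g_{k+1}^Ts_k|\le2|g_k^Ts_k|$. By (A2), $s_k^Tz_k\le\|s_k\|^2$. Therefore

$$\|P_k^Ty_k\|_{H_k}^2\le\kappa\Gamma\|s_k\|^2\le\frac{\|s_k\|^2}{\delta^2\Gamma^2}\le\frac{(g_k^Ts_k)^2}{s_k^Tz_k},$$

where we used $\kappa\delta^2\Gamma^3\le1$. Thus (3.1) holds for $k$ as well. The result follows by induction and summation of (4.1). □

## §5. Necessity of the logarithmic exponent

We now consider the standard method with $\gamma_0=1$, and drop the normalization $L=1$. We first prescribe the gradients along a run, and then find a function with these gradients. The construction combines two large eigenvalues into one larger eigenvalue, by exploiting changes of $\gamma_k$. Reaching the $j$-th size takes a Fibonacci number of steps, so about $\log m$ sizes fit into the memory.

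Put

$$\tau_k=g_k^TH_kg_k,\qquad w_k=H_kg_k/\tau_k.$$

Then $g_k^Tw_k=1$ and $s_k=-\delta\tau_kw_k$. We specify a step by a vector $a_k$ with $a_k^Tw_k=1$ and a number $\gamma_{k+1}>0$, and define

$$\eta_k=\gamma_{k+1}\|a_k\|^2,\qquad\rho_k=\delta\tau_k/\eta_k,\qquad y_k=-\rho_ka_k.$$

Direct substitution gives

$$\frac{s_k^Ty_k}{y_k^Ty_k}=\gamma_{k+1},\quad\frac{s_k^Ty_k}{s_k^Ts_k}=\frac1{\eta_k\|w_k\|^2},\quad P_k=I-w_ka_k^T,\quad\bar s_k\bar s_k^T=\eta_kw_kw_k^T. \tag{5.1}$$

In particular, the prescribed $\gamma_{k+1}$ is the standard scaling. From now on we often omit $k$, and mark the next iterate by $+$.

A step with $a=g$ and $\gamma_+=1$ is called *plain*. For such a step $P^Tg=0$. Thus, whatever the memory contains, a plain step with $\rho\ne1$ gives

$$g_+=(1-\rho)g,\qquad w_+=w/(1-\rho),\qquad\tau_+=\|g_+\|^2. \tag{5.2}$$

An iterate is called *clean* if the memory is nonempty and every stored pair satisfies $s_j=y_j\parallel g$. For $\delta<1$, one plain step from $H_0=I$ gives a clean iterate.

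Start at a clean iterate. The matrices are unchanged when all gradients and steps are multiplied by a common scalar, so we may assume $\|g\|=1$. Choose an orthonormal basis $e_0,\dots,e_{n-1}$ with $g=w=e_0$.

Write the L-BFGS matrix with scaling $\gamma$ as $E+\gamma F$, according to (2.3). Initially $E=e_0e_0^T$ and $F=I-e_0e_0^T$, and any one of the stored pairs already produces these matrices. Hence deletion has no effect during the next $m-1$ steps, and

$$E_+=PEP^T+\eta ww^T,\qquad F_+=PFP^T. \tag{5.3}$$

During these steps we maintain an $n\times(n-1)$ matrix $J$ with $J^Tw=0$, starting from $J_0=[e_1,\dots,e_{n-1}]$. Define

$$W_\gamma=J^T(E+\gamma F)J.$$

Initially $W_\gamma=\gamma I$. For $R\ge1$ we always have

$$W_1\preceq W_R\preceq RW_1. \tag{5.4}$$

At a plain step we keep $J$, and then every $W_\gamma$ is unchanged. A *turn* with data $(b,\gamma)$, where $b\in\mathbf R^{n-1}$, is the step with $a=g+Jb$ and $\gamma_+=\gamma$.

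**Lemma 5.1.** *Consider a turn with data $(b,\gamma)$ for which* (5.3) *holds and $\rho\le1/2$. Put*

$$t=\frac{W_\gamma b}{b^TW_\gamma b+(1-\rho)\eta},\qquad J_+=J+gt^T.$$

*Then $J_+^Tw_+=0$ and $\tau_+=b^TW_\gamma b+(1-\rho)^2\eta$. For every $\gamma'>0$,*

$$W_{\gamma'}^+=(I-tb^T)W_{\gamma'}(I-bt^T)+\eta\,tt^T. \tag{5.5}$$

*Moreover, $W_\gamma^+\preceq W_\gamma$.*

*Proof.* We have

$$w^TJ_+=t^T,\qquad P^TJ_+=J(I-bt^T),\qquad w^Tg_+=1-\rho,\qquad P^Tg_+=-Jb.$$

Substitution in (5.3) gives (5.5) and the formula for $\tau_+$. It also gives

$$J_+^TH_+g_+=-(I-tb^T)W_\gamma b+(1-\rho)\eta\,t=0.$$

Finally, expanding (5.5) for $\gamma'=\gamma$ yields

$$W_\gamma^+=W_\gamma-\big(b^TW_\gamma b+(1-2\rho)\eta\big)\,tt^T\preceq W_\gamma.$$

This proves the lemma. □

In what follows, $m$ is fixed, $R\to\infty$ and $\Lambda=\ln R$. All estimates expressed by $O$, $o$ and $\asymp$ are uniform in $n$ and $\delta$, with constants depending only on $m$.

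**Lemma 5.2.** *Let $n\ge m$. Let $i\ge0$ be an integer with $2\cdot3^i\le m$, and suppose that*

$$R^{-i-3/2}\le\delta\le R^{-i-1/2}. \tag{5.6}$$

*From a clean iterate with $g=e_0$, there is a sequence of at most $m-1$ steps with the following properties.*

(i) *Turns and plain steps alternate, and the first and last steps are turns.*

(ii) *At every iterate, including the last, $g=e_0+o(1)$ and $w=e_0+o(1)$.*

(iii) *Every turn has $\tau=1+o(1)$, $\gamma_+\ge1$, $1/\|a\|=o(1)$ and $\eta\le(1+o(1))\Lambda^2R^2$. Every plain step has $\tau\ge1$ and $\delta\tau=o(1)$.*

(iv) *The last iterate has $\tau\asymp R^{i+2}$.*

*Proof.* A *block* is a set $\mathcal B$ of coordinates of $\mathbf R^{n-1}$ such that $W_1$ and $W_R$ have no nonzero entries linking $\mathcal B$ to its complement. We say that it has *level* $j$ if it contains a coordinate vector $e$, called its *head*, with

$$e^TW_1e\asymp\|W_1|_{\mathcal B}\|\asymp R^{\lceil j/2\rceil},\qquad e^TW_Re\asymp\|W_R|_{\mathcal B}\|\asymp R^{\lfloor j/2\rfloor+1}. \tag{5.7}$$

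An unused coordinate is a block of level $0$. If $b$ is supported in a union of blocks, then so is $t$. By (5.5), this union is a block after the turn, and the other blocks are unchanged.

We insert a plain step between consecutive turns. Inductively, we maintain $g=e_0+o(1)$ and $J=J_0+o(1)$. Together with $J^Tw=0$ and $g^Tw=1$, these imply $w=e_0+o(1)$.

Each turn below has $\|b\|\ge\Lambda$ and $\gamma\in\{1,R\}$. By (5.2), it starts with $\tau=\|g\|^2$. It therefore satisfies

$$\|a\|=(1+o(1))\|b\|,\qquad\eta=(1+o(1))\gamma\|b\|^2,\qquad\rho=o(1),\qquad\|y\|=o(1). \tag{5.8}$$

Each turn will also satisfy $\Lambda^2\|W_\gamma|_{\mathcal B}\|=O(b^TW_\gamma b)$, where $\mathcal B$ is the union of the blocks involved. Consequently

$$\|t\|\le\big(\|W_\gamma|_{\mathcal B}\|/b^TW_\gamma b\big)^{1/2}=O(1/\Lambda).$$

Thus the turns preserve the inductive estimates. We check below that the plain steps have $\rho=o(1)$, so that they preserve them too.

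*Level 1.* Take an unused coordinate $e$, and perform the turn $(\Lambda e,R)$. By (5.8), $t=(1+o(1))e/(2\Lambda)$. Formula (5.5) gives

$$e^TW_{\gamma'}^+e=(\tfrac14+o(1))(\gamma'+R).$$

The new block has level $1$, and $\tau_+\asymp\Lambda^2R$.

*Level $j+1$, for $j\ge1$.* On disjoint sets of unused coordinates, build a block of level $j$ with head $e$ and a block of level $j-1$ with head $e'$. Perform the turn with

$$b=\Lambda(e+\sqrt R\,e'),\qquad\gamma=\begin{cases}1&j\text{ odd},\\R&j\text{ even}.\end{cases}$$

Put $\Omega=R^{\lfloor j/2\rfloor+1}$. By (5.7), $W_\gamma$ has order $\Omega$ on the first block and order $\Omega/R$ on the second, and $\Omega/R\ge\gamma$. Hence

$$b^TW_\gamma b\asymp\Lambda^2\Omega,\qquad\eta=O(\Lambda^2\Omega),\qquad\tau_+\asymp\Lambda^2\Omega,\qquad\theta:=\Lambda e^Tt\asymp1.$$

Since $(I-bt^T)e=(1-\theta)e-\theta\sqrt R\,e'$, formula (5.5) yields

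$$e^TW_{\gamma'}^+e\ge\theta^2R\;e'^TW_{\gamma'}e'\qquad(\gamma'=1,R).$$

These are the lower bounds in (5.7) for level $j+1$.

For the upper bounds, Lemma 5.1 shows that $W_\gamma^+$ has norm $O(\Omega)$ on the union. If $j$ is odd, (5.4) gives the bounds $O(\Omega)$ for $W_1^+$ and $O(R\Omega)$ for $W_R^+$. If $j$ is even, it gives $O(\Omega)$ for both. In either case the union is a block of level $j+1$ with head $e$.

*The last turn.* Build a block of level $2i-1$, or take an unused coordinate if $i=0$. Its head $e$ satisfies $e^TW_1e\asymp R^i$. The turn $(Re,1)$ then gives (iv).

Every earlier turn has $\tau_+=O(\Lambda^2R^i)$. By (5.6), each plain step has $\delta\tau=O(\Lambda^2R^{-1/2})=o(1)$, as required. The other assertions in (iii) follow from (5.8) and $\tau_+\ge(1-\rho)^2\eta$.

It remains to count the steps. If level $j$ takes $c_j-1$ turns, then $c_0=1$, $c_1=2$ and $c_{j+1}=c_j+c_{j-1}$. It uses at most $c_j$ coordinates. Since $c_{j+2}\le3c_j$, the whole construction uses at most $3^i$ turns and at most $3^i\le n-1$ coordinates. The number of steps is at most $2\cdot3^i-1\le m-1$, so (5.3) is valid throughout. □

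To pass from gradients to a function, we use the interpolation theorem of Taylor, Hendrickx and Glineur [15]. For triples $(x_j,g_j,f_j)$, put

$$D_{jl}=f_j-f_l-g_l^T(x_j-x_l).$$

In the convex case, the theorem states that finitely many triples are the points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if $D_{jl}\ge\|g_j-g_l\|^2/(2L)$ for all $j,l$.

**Lemma 5.3.** *Let $0<\mu\le L/2$. Suppose that a sequence of triples satisfies*

$$D_{jl}\ge\frac2L\|g_j-g_l\|^2+2\mu\|x_j-x_l\|^2\qquad\text{for all }j,l.$$

*Then some $f\in\mathcal F_{\mu,L}$ satisfies $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$ for all $j$.*

*Proof.* The hypothesis implies

$$D_{jl}-\frac\mu2\|x_j-x_l\|^2\ge\frac{\|g_j-g_l-\mu(x_j-x_l)\|^2}{2(L-\mu)}.$$

Subtract $\frac\mu2\|x\|^2$ from the data, apply the cited theorem with constant $L-\mu$, and add the quadratic back. This interpolates any finite initial segment. The interpolants have a common value and gradient at $x_0$, and their gradients are $L$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to the required function. □

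**Theorem 5.4.** *For every $m\ge2$ there is $\kappa_0(m)$ with the following property. Let $\kappa\ge\kappa_0(m)$, $n\ge m$ and*

$$\kappa^{-\frac14\log_2m}\le\delta\le1.$$

*There exist $\mu\le1\le L$ with $L/\mu=\kappa$, a function $f\in\mathcal F_{\mu,L}$ and a point $x_0$ for which the standard Algorithm 2.1, with $\gamma_0=1$, satisfies $\inf_k\|g_k\|>0$. If $\delta\le\kappa^{-1/4}$, the example can be chosen so that $\|g_k\|\to\infty$.*

*For such $\kappa$ and $n$, there is also a run as in Theorem 4.1*(i)*, with the standard scaling, for which $L\|H_k\|\ge\kappa^{\frac14\log_2m}$.*

*Proof.* Define $R$ by $\kappa=2\cdot10^4\Lambda^2R^2$. Then $R=\kappa^{1/2-o(1)}$ and $R\le\kappa^{1/2}$. Put $i_*=\lfloor\log_3(m/2)\rfloor$. Since $m<2\cdot3^{i_*+1}$,

$$\tfrac14\log_2m<\tfrac12\big(i_*+\tfrac32\big). \tag{5.9}$$

Suppose first that $\delta\le R^{-1/2}$. For large $\kappa$, (5.9) shows that (5.6) holds for some $i\in\{0,\dots,i_*\}$.

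*Construction of the run.* Take one plain step to reach a clean iterate. Then repeat the following cycle forever.

1. Perform the steps of Lemma 5.2.
2. Take one plain step, called the *jump*.
3. Take $m$ plain steps.
4. Take one step with $a=w/\|w\|^2$ and $\gamma_+=1$.
5. Take $m$ plain steps.

By Lemma 5.2(iv) and (5.6), the jump has $1/\rho=O(R^{-1/2})$. It multiplies the gradient by $1-\rho$.

After item 3, all stored pairs have the same projector $P^\circ=I-wg^T$, and their steps are parallel to $w$. The step in item 4 has $y=s$ and $P=I-ww^T/\|w\|^2$. Since $Pw=0$ and $PP^\circ=P$, it gives $H_+=I$. By (5.2), item 5 therefore ends at a clean iterate, and the cycle can be repeated.

Call the steps between two successive jumps, or before the first jump, a *stage*. Let $\bar g$ be the first gradient of a stage, and let $\bar e=\bar g/\|\bar g\|$. Call a step *regular* if it is neither a turn nor a jump. Lemma 5.2, (5.1) and (5.2) give the following estimates, uniformly over all stages.

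- Each step of the stage has $s=-\|s\|(\bar e+o(1))$. The sum of their lengths is $o(\|\bar g\|)$.
- A regular step has $y=s+o(\|s\|)$ and $\|s\|\ge(1-o(1))\delta\|\bar g\|$.
- A turn has $\|s\|=(1+o(1))\delta\|\bar g\|$ and $\|y\|=o(\|s\|)$. It satisfies $s^Ty\ge\|y\|^2$ and $s^Ty\ge\mu_0\|s\|^2$, where $\mu_0=1/(2\Lambda^2R^2)$.
- The jump leading into the stage has $y=s+o(\|s\|)$ and $\|s\|=(1+o(1))\|\bar g\|$. The first gradient of the preceding stage has norm $o(\|\bar g\|)$.

In particular, $\|g_k\|\to\infty$.

*Construction of the function.* Set $f_0=0$ and $f_{k+1}=f_k+\frac12(g_k+g_{k+1})^Ts_k$. For $j<l$, let $\mathcal I=\{j,\dots,l-1\}$. Then

$$D_{lj}=\frac12\sum_py_p^Ts_p+\sum_{q<p}y_q^Ts_p,\qquad D_{jl}=\frac12\sum_py_p^Ts_p+\sum_{q>p}y_q^Ts_p, \tag{5.10}$$

where $p$ and $q$ range over $\mathcal I$. Let $D$ denote either quantity. We claim that, for large $R$,

$$D\ge\frac1{50}\big(\|g_l-g_j\|^2+\mu_0\|x_l-x_j\|^2\big). \tag{5.11}$$

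Turns are never adjacent, so there are three cases.

If $\mathcal I$ consists of one turn, then $D=\frac12s^Ty\ge\frac14(\|y\|^2+\mu_0\|s\|^2)$.

Suppose that $\mathcal I$ lies in one stage and contains a regular step. Let $\Sigma$ be the total length of its steps, and $\Sigma_r$ that of its regular steps. It contains at most twice as many turns as regular steps, so $\Sigma\le(3+o(1))\Sigma_r$. If $q$ is regular, then $y_q^Ts_p=(1+o(1))\|s_q\|\|s_p\|$. If $q$ is a turn, then $y_q^Ts_p=o(\|s_q\|\|s_p\|)$. By (5.10),

$$D\ge\tfrac12\Sigma_r^2-o(\Sigma^2)\ge\big(\tfrac1{18}-o(1)\big)\Sigma^2.$$

Since $\|x_l-x_j\|\le\Sigma$ and $\|g_l-g_j\|\le(1+o(1))\Sigma$, this proves (5.11).

Finally, suppose that $\mathcal I$ contains a jump, and let $p$ be its last jump. The sum of $\|s_q\|+\|y_q\|$ over the other $q\in\mathcal I$ is $o(\|s_p\|)$. Indeed, the later steps lie in one stage, and the earlier stages and jumps are bounded by a geometric series with ratio $o(1)$. Thus $D=(\frac12+o(1))\|s_p\|^2$. Both $\|x_l-x_j\|$ and $\|g_l-g_j\|$ equal $(1+o(1))\|s_p\|$, so (5.11) holds again.

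Lemma 5.3 now applies with $L=100$ and $\mu=\mu_0/100$, whose ratio is $\kappa$. On the resulting function, Algorithm 2.1 generates exactly the prescribed run.

Before the first jump, $f_{k+1}-f_k=-\delta\tau_k(1-\rho_k/2)<0$. Take $i=i_*$ and $\delta=R^{-i_*-3/2}$. At the start of that jump, $\|H_k\|\ge\tau_k/\|g_k\|^2\asymp R^{i_*+2}$. Together with (5.9), this proves the last assertion of the theorem.

*Large steps.* It remains to treat $R^{-1/2}<\delta\le1$. For large $\kappa$ we then have $\delta\ge6/\kappa$. A one-dimensional cycle suffices, in the spirit of the example of Burdakov, Dai and Huang [2].

By the intermediate value theorem, there is $\varepsilon\in(\delta/3,\delta/2)$ such that $u=1-\delta\varepsilon$ satisfies $u(\delta-\varepsilon)=\varepsilon$. Put $x_0=(1+u+\delta)/2$ and $x_1=x_0-\delta$. Let $f'$ be odd and piecewise linear, with nodes $f'(x_1)=u$ and $f'(x_0)=1$, and with slope $1$ beyond $x_0$.

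The other slopes are $\varepsilon$ and $u/x_1\in[1/2,2]$, so $f\in\mathcal F_{2/\kappa,2}$. In one dimension $H_{k+1}=s_k/y_k$. Hence

$$H_1=1/\varepsilon,\qquad x_2=x_1-(1+u)=-x_0,\qquad H_2=1.$$

By symmetry, the run has period four. To obtain dimension $n$, add half the sum of squares of $n-1$ further variables, and start these variables at zero. □

Let $\delta^*(m,\kappa)$ be the supremum of those $\bar\delta\le1$ for which the standard method converges whenever $0<\delta\le\bar\delta$. Here convergence is required for every dimension, every $f\in\mathcal F_{\mu,L}$ with $L/\mu=\kappa$, every $x_0$ and every $\gamma_0\in[1/L,1/\mu]$. Theorems 4.1 and 5.4 give the following result.

**Corollary 5.5.** *For every $m\ge2$,*

$$\frac14\log_2m\le\liminf_{\kappa\to\infty}\frac{\ln(1/\delta^*(m,\kappa))}{\ln\kappa}\le\limsup_{\kappa\to\infty}\frac{\ln(1/\delta^*(m,\kappa))}{\ln\kappa}\le20\log_22m.$$

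## §6. Conclusion

For the standard L-BFGS method on smooth strongly convex functions, the largest universally safe constant step size is $\kappa^{-\Theta(\log m)}$, for $m\ge2$ and large $\kappa$. The worst value of $L\|H_k\|$ along monotone runs is $\kappa^{\Theta(\log m)}$ in the same regime. The upper bounds extend to nonconvex functions with modified pairs satisfying (A2), for sufficiently small constant steps.

The leading constant in the exponent remains undetermined. Our counterexample also uses the variation of the standard scaling, so we do not know whether a polynomial step size suffices when $\gamma_k$ is held fixed.

## References

[1] A. S. Berahas, J. Nocedal and M. Takáč, A multi-batch L-BFGS method for machine learning, *Advances in Neural Information Processing Systems*, **29** (2016), 1055–1063.

[2] O. Burdakov, Y.-H. Dai and N. Huang, Stabilized Barzilai–Borwein method, *Journal of Computational Mathematics*, **37** (2019), 916–936.

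[3] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis*, **26** (1989), 727–739.

[4] R. H. Byrd, J. Nocedal and R. B. Schnabel, Representations of quasi-Newton matrices and their use in limited memory methods, *Mathematical Programming*, **63** (1994), 129–156.

[5] W. Gao and D. Goldfarb, Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions, *Optimization Methods and Software*, **34** (2019), 194–217.

[6] R. M. Gower, D. Goldfarb and P. Richtárik, Stochastic block BFGS: squeezing more curvature out of data, *Proceedings of the 33rd International Conference on Machine Learning* (2016), 1869–1878.

[7] D. Li, On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism, arXiv:2607.05836 (2026).

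[8] D. H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *Journal of Computational and Applied Mathematics*, **129** (2001), 15–35.

[9] D. C. Liu and J. Nocedal, On the limited memory BFGS method for large scale optimization, *Mathematical Programming*, **45** (1989), 503–528.

[10] P. Moritz, R. Nishihara and M. I. Jordan, A linearly-convergent stochastic L-BFGS algorithm, *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics* (2016), 249–258.

[11] Y. Narushima, A memory gradient method without line search for unconstrained optimization, *SUT Journal of Mathematics*, **42** (2006), 191–206.

[12] Y. Narushima and H. Yabe, Global convergence of a memory gradient method for unconstrained optimization, *Computational Optimization and Applications*, **35** (2006), 325–346.

[13] J. Nocedal, Updating quasi-Newton matrices with limited storage, *Mathematics of Computation*, **35** (1980), 773–782.

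[14] J. Sun and J. Zhang, Global convergence of conjugate gradient methods without line search, *Annals of Operations Research*, **103** (2001), 161–173.

[15] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming*, **161** (2017), 307–345.

[16] J. Yu, W. Gao and L. Luo, Explicit global convergence rates of BFGS without line search, arXiv:2509.22508 (2025).

[17] R. Zhao, W. B. Haskell and V. Y. F. Tan, Stochastic L-BFGS: improved convergence rates and practical acceleration strategies, *IEEE Transactions on Signal Processing*, **66** (2018), 1155–1169.
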